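# OPTIMAL LINEAR RATES FOR STRONGLY MONOTONE EQUILIBRIUM AND MULTIVALUED VARIATIONAL INEQUALITY PROBLEMS WITH A LOW-DIMENSIONAL NONSMOOTH PART

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone equilibrium problems in $\mathbb R^n$ with a solution $x^*$ and a known modulus $\mu$. We assume that the diagonal subgradient computed at $x$ lies within $L\|x-x^*\|$ of a bounded subset of an unknown $d$-dimensional subspace. For bounded subgradients this always holds with $d=n$ and $L=0$. A variable metric projection algorithm then satisfies a product error bound of the kind obtained by Muu and Quy, without their Lipschitz hypotheses. A second algorithm locates $x^*$ within $\varepsilon$ using $O((1+L^2/\mu^2+d)\ln(1/\varepsilon))$ subgradients, whatever $n$ is. For $L\ge\mu$ and $d\ge1$, no deterministic method achieves a better order uniformly in $n$.

**Keywords.** Equilibrium problem; Error bound; Multivalued variational inequality; Oracle complexity; Variable metric projection.

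## 1. INTRODUCTION

Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem reads

$$\text{find } x^*\in C:\quad f(x^*,y)\ge0,\quad\forall y\in C. \tag{EP}$$

Throughout, $f(x,x)=0$, each $f(x,\cdot)$ is convex and subdifferentiable on $C$, $f$ is strongly monotone with modulus $\mu>0$, and (EP) has a solution $x^*$.

Muu and Quy [1] studied the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$, where $g^k\in\partial_2f(x^k,x^k)$ is arbitrary, $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$. They proved convergence when the subgradients are bounded. If moreover $f$ is of Lipschitz type with constants $L_1$ and $L_2<\mu$, and $\partial_2f$ is Lipschitz near $x^*$, they obtained

$$\|x^k-x^*\|^2\le \text{const}\cdot\prod_{i<k}\frac1{1+2\sigma\alpha_i} \tag{1.1}$$

with $\sigma=\mu-L_2$.

For that iteration, (1.1) can fail as soon as the subgradients jump at the solution. Take $C=[-1,1]$, $f(x,y)=x(y-x)+|y|-|x|$, $\alpha_k=(k+1)^{-1/2}$, and subgradients of the form $x^k\pm1$. Then $|x^{k+1}-x^k|\ge\alpha_k$ for large $k$, whereas the product in (1.1) decays faster than any power of $k$.

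The best general bounds that we know for multivalued problems are of two kinds.

- Iterations of subgradient type have error $O(k^{-1/2})$ in any dimension; see Bruck [2], Dunn [3], and the related estimates in [4]. Dunn obtains a linear rate under a Lipschitz condition at the solution, which excludes jumps there.
- Cutting plane methods converge linearly, at a rate that deteriorates with $n$. The ellipsoid method needs $O(n^2\ln(1/\varepsilon))$ evaluations [5], and inscribed ellipsoids with accuracy certificates need $O(n\ln(1/\varepsilon))$ [6, 7].

The methods of [8] and, for minimization, [9] combine a dimension-free bound with one that depends on $n$. Linear or nearly linear dimension-free rates are also known for certain structured nonsmooth minimization problems [10, 11]. Those methods use objective values, which (EP) does not provide.

In this paper we show that only the dimension of the jump matters. Our hypothesis is the following.

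**(H)** *There are a subspace $E\subseteq\mathbb R^n$ of dimension $d$ and constants $G>0$, $L\ge0$, $M\ge0$ such that every subgradient $g$ computed at a point $x$ can be written as*

$$g=a+b,\qquad a\in E,\quad\|a\|\le G,\quad\|b\|\le L\|x-x^*\|+M.$$

We write $\kappa:=L/\mu$. The algorithms know neither $E$ nor the decomposition. Bounded subgradients satisfy (H) with $d=n$ and $L=M=0$. A single-valued Lipschitz mapping satisfies it with $d\le1$ and $M=0$. Adding any bounded multivalued term whose values span $r$ dimensions raises $d$ by at most $r$.

Our results are as follows.

1. With a variable metric, the projection method satisfies (1.1) for some $\sigma>0$ whenever the subgradients are bounded. Under (H) with $M=0$, the rate depends only on $\kappa+d$, and a suitable constant step gives linear convergence (Theorem 2.1).
2. Under (H), a second algorithm needs
$$O\Big((1+\kappa^2+d)\ln\frac1\varepsilon+\frac{M^2}{\mu^2\varepsilon^2}\Big)$$
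subgradients as $\varepsilon\to0$ (Theorem 2.2). The two known kinds of bounds are the extreme cases $d=0$ and $d=n$. To our knowledge, the intermediate cases are new.
3. None of the terms $\kappa^2\ln(1/\varepsilon)$, $d\ln(1/\varepsilon)$ and $M^2/(\mu\varepsilon)^2$ can be lowered in order, uniformly in $n$, by a deterministic method (Theorem 3.1).

These gains have a price. Unlike [1], both algorithms use $\mu$, or a positive lower bound for it, and store a matrix. The second solves convex programs at each iteration, and its optimality concerns only the number of subgradients. On the smaller class of single-valued Lipschitz mappings, the bound $O(\kappa\ln(1/\varepsilon))$ of [12] remains better. Theorem 3.1 shows that such acceleration is impossible under (H).

The first algorithm builds on Shor's space dilation [13], the small dilations of [8], and the variable metric projections of [14]. The second builds on inscribed ellipsoids [6], with the Gaussian objective of confidence-weighted learning [15]. Both use quadratic cuts, as in [9, 12]. The lower bounds use the resisting oracle technique of [16]. A lower bound of order $\kappa^2\ln(1/\varepsilon)$ was proved in [17] for a class in which monotonicity is not required.

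Section 2 contains the algorithms and their analysis, Section 3 the lower bounds, and Section 4 an application to the Walras model considered in [1].

## 2. ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

We begin with the notions used below.

**Definition 2.1.** (i) The bifunction $f$ is strongly monotone with modulus $\mu$ if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in C$.

(ii) Its diagonal subdifferential at $x\in C$ is
$$\partial_2f(x,x):=\{g:\ \langle g,y-x\rangle\le f(x,y)\ \ \forall y\in C\}.$$

Since $f(x^*,x)\ge0$, we have $f(x,x^*)\le-\mu\|x-x^*\|^2$. Hence

$$\langle g,x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\forall x\in C,\ g\in\partial_2f(x,x). \tag{2.1}$$

This is the only consequence of monotonicity used in this section, so the results also hold for strongly pseudomonotone bifunctions.

For a positive definite matrix $Q$, let $\|x\|_Q:=(x^TQx)^{1/2}$, and let $P_C^Q$ be the projection onto $C$ in this norm.

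**Algorithm 2.1.** Choose step sizes $\alpha_k\in(0,1]$.

*Initial iteration.* Choose $x^0\in C$ and $R>0$ with $R\ge\|x^0-x^*\|$. By (2.1), $R=\|g^0\|/\mu$ will do. Set $h_0=R^{-2}$ and $H_0=h_0I$.

*Iteration $k=0,1,\dots$*

*Step 1:* Compute any $g^k\in\partial_2f(x^k,x^k)$. If $g^k=0$, stop, since $x^k=x^*$. Otherwise set
$$\nu_k:=\|g^k\|_{H_k^{-1}},\qquad u^k:=\frac{g^k}{\nu_k},\qquad Q_k:=H_k+\alpha_k\Big(u^k(u^k)^T+\frac\mu{\nu_k}I\Big).$$

*Step 2:* Compute
$$x^{k+1}:=P_C^{Q_k}\big(x^k-\alpha_kQ_k^{-1}u^k\big),\qquad H_{k+1}:=\frac{Q_k}{1+\alpha_k^2},\qquad h_{k+1}:=\frac{h_k+\alpha_k\mu/\nu_k}{1+\alpha_k^2}.$$

The number $h_k$ gives a computable error bound, whether or not (H) holds.

**Proposition 2.1.** *For every $k$, we have $H_k\succeq h_kI$ and $\|x^k-x^*\|_{H_k}\le1$. In particular, $\|x^k-x^*\|^2\le1/h_k$.*

*Proof.* The first inequality follows from the updates by induction. The second holds for $k=0$. Assume it for $k$, and put $e=x^k-x^*$ and $t=\langle u^k,e\rangle$. By (2.1) and the Cauchy–Schwarz inequality, $\mu\|e\|^2/\nu_k\le t\le1$. Since $Q_k\succeq H_k$,

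$$\|e-\alpha_kQ_k^{-1}u^k\|_{Q_k}^2=\|e\|_{H_k}^2+\alpha_k\Big(t^2+\frac\mu{\nu_k}\|e\|^2-2t\Big)+\alpha_k^2\|u^k\|_{Q_k^{-1}}^2\le1+\alpha_k^2.$$

The projection $P_C^{Q_k}$ fixes $x^*$ and is nonexpansive for $\|\cdot\|_{Q_k}$. Thus $\|x^{k+1}-x^*\|_{H_{k+1}}\le1$. $\square$

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1.*

*(i) Suppose that (H) holds with $M=0$, and put $D:=1+\kappa+2d$. Then, for every $k$,*

$$\|x^k-x^*\|^2\le\frac1{h_k}\le R\Big(R+\frac G\mu\Big)\exp\Big(-\sum_{i<k}\alpha_i\Big(\frac1{2D}-\alpha_i\Big)\Big). \tag{2.2}$$

*For $\alpha_i\equiv1/(4D)$, the last factor is $\exp(-k/(16D^2))$.*

*(ii) Suppose that $\alpha_k\to0$, $\sum_k\alpha_k=+\infty$, and $\{g^k\}$ is bounded. Then $x^k\to x^*$, and (1.1) holds for every $0<\sigma<1/(8n+4)$. If, in addition, (H) holds with $M=0$ for the iterates in some ball around $x^*$, then (1.1) holds for every $0<\sigma<1/(4D)$.*

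*Proof.* (i) Let the columns of $J\in\mathbb R^{n\times d}$ be an orthonormal basis of $E$. Put $K=1+\kappa$ and

$$\tau_k:=\Big(\frac\mu{Gh_k}\Big)^2,\qquad S_k:=J^TH_k^{-1}J+\tau_kI_d,\qquad\Psi_k:=K\ln h_k-\ln\det S_k.$$

If $d=0$, determinants on $E$ equal $1$ and quadratic forms on $E$ equal $0$. We claim that

$$\Psi_{k+1}-\Psi_k\ge\frac{\alpha_k}2-D\alpha_k^2. \tag{2.3}$$

Fix $k$ and drop this index. Since $Q\succeq H+\alpha uu^T$, $\|u\|_{H^{-1}}=1$ and $\alpha\le1$, the Sherman–Morrison formula gives
$$Q^{-1}\preceq H^{-1}-\frac\alpha2H^{-1}uu^TH^{-1}.$$
Also $\tau_{k+1}\le(1+\alpha^2)^2\tau$. With $p=J^TH^{-1}u$, it follows that $S_{k+1}\preceq(1+\alpha^2)^2(S-\frac\alpha2pp^T)$. Therefore

$$\ln\det S_{k+1}\le\ln\det S+2d\alpha^2-\frac\alpha2\,p^TS^{-1}p. \tag{2.4}$$

Write $g=a+b$ as in (H). Proposition 2.1 gives $\|b\|_{H^{-1}}\le L/h$. Put $v=J^Ta/\nu$ and $y=\mu/(\nu h)$. Then

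$$p^TS^{-1}p\ge2\langle p,v\rangle-v^TSv=1-\frac{\|b\|_{H^{-1}}^2+\tau\|a\|^2}{\nu^2}\ge1-K^2y^2.$$

The left side is also nonnegative. So, with $\bar y=\min\{y,1/K\}$,

$$p^TS^{-1}p\ge1-K\bar y. \tag{2.5}$$

On the other hand, since $\alpha\bar y\le1$,

$$\ln h_{k+1}-\ln h=\ln(1+\alpha y)-\ln(1+\alpha^2)\ge\frac{\alpha\bar y}2-\alpha^2. \tag{2.6}$$

Combining (2.4)–(2.6), we obtain (2.3).

From $S_k\succeq\tau_kI_d$ and $S_0=(R^2+\tau_0)I_d$ we get

$$\Psi_k\le D\ln h_k+2d\ln\frac G\mu,\qquad\Psi_0=D\ln h_0+2d\ln\frac G\mu-d\ln\Big(1+\frac{G^2}{\mu^2R^2}\Big).$$

Summing (2.3) and dividing by $D$ yields

$$\ln\frac{h_k}{h_0}\ge\sum_{i<k}\alpha_i\Big(\frac1{2D}-\alpha_i\Big)-\frac dD\ln\Big(1+\frac{G^2}{\mu^2R^2}\Big).$$

As $d/D\le1/2$, this proves (2.2).

(ii) Condition (H) holds with $E=\mathbb R^n$ and $L=M=0$, so (2.2) holds with $D=2n+1$. If $\sigma<1/(4D)$, then for all large $i$,
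$$\exp\Big(-\alpha_i\Big(\frac1{2D}-\alpha_i\Big)\Big)\le e^{-2\sigma\alpha_i}\le\frac1{1+2\sigma\alpha_i}.$$
This gives (1.1) and convergence. Under the local hypothesis, (2.3) then holds with the local constants from some index $k_0$ on. Summing from $k_0$ changes only the constant factor. $\square$

**Remark 2.1.** Suppose that $\mu$ is unknown and all subgradients have norm at most $G$. Run $k$ iterations with $1/k$ in place of $\mu$, $R=k\|g^0\|$ and $\alpha_i\equiv1/(8n+4)$. For $k\ge1/\mu$, (2.2) bounds the squared error by $2G^2k^2\exp(-k/(8n+4)^2)$.

We now lower the factor $(1+\kappa+d)^2$ to $1+\kappa^2+d$ by keeping the earlier subgradients. Given $x^i\in C$ and $g^i\in\partial_2f(x^i,x^i)$ for $i<k$, define

$$\ell_i(z):=\langle g^i,x^i-z\rangle,\qquad q_k(z):=\min_{i<k}\Big\{\frac{\ell_i(z)}\mu-\|x^i-z\|^2\Big\}.$$

By (2.1), $q_k(x^*)\ge0$. Put $\varphi(t):=t-1-\ln t\ge0$, and let $\lambda_1(W)\le\dots\le\lambda_n(W)$ be the eigenvalues of a symmetric matrix $W$.

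**Algorithm 2.2.** The inputs are $\mu$, $L$, $M$ and a tolerance $\varepsilon>0$.

*Initial iteration.* Choose $x^0\in C$, compute $g^0\in\partial_2f(x^0,x^0)$, and set $R=+\infty$.

*Iteration $k=1,2,\dots$*

*Step 1:* Let $z^k$ maximize $q_k$ on $C$, and put $\rho_k:=q_k(z^k)^{1/2}$. If $\rho_k\le\varepsilon$, stop and return $z^k$.

*Step 2:* If $\rho_k\le R/2$, start a new *stage* by setting
$$R:=\rho_k,\qquad c:=z^k,\qquad K:=1+\kappa+\frac M{\mu R},\qquad s:=\frac R{8K}.$$

*Step 3:* Let $(x^k,W_k)$ solve

$$\min\Big\{\frac{\|x-c\|^2}{s^2}+\sum_{j=1}^n\varphi\Big(\frac{\lambda_j(W)}{s^2}\Big):\ x\in C,\ W\succ0,\ \|g^i\|_W\le\ell_i(x)\ \ \forall i<k\Big\}, \tag{P$_k$}$$

and compute any $g^k\in\partial_2f(x^k,x^k)$.

Up to a constant, the objective of (P$_k$) is

$$\frac{\|x-c\|^2+\operatorname{tr}W}{s^2}-\ln\det W. \tag{2.7}$$

The program is convex in $(x,W^{1/2})$. It is feasible because $\ell_i(z^k)\ge\mu\rho_k^2>0$, and its sublevel sets are compact, so it has a solution. Denote its value by $V_k\ge0$.

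The next proposition adapts the volume inequality for inscribed ellipsoids [6] to this objective.

**Proposition 2.2.** *(i) The sequence $\{\rho_k\}$ is nonincreasing. Moreover, $\|z^k-x^*\|\le\rho_k$ and $\|z^k-z^j\|\le\rho_k$ for $j\ge k$.*

*(ii) If Step 3 is performed at iterations $k$ and $k+1$ of the same stage, then $V_{k+1}\ge V_k+1/5$.*

*Proof.* (i) We have $q_{k+1}\le q_k$. Since $q_k+\|\cdot\|^2$ is concave,
$$\|z-z^k\|^2\le\rho_k^2-q_k(z),\qquad\forall z\in C.$$
Both $q_k(x^*)$ and $q_k(z^j)$ are nonnegative, which proves (i).

(ii) Write $(x,W)$ and $(x',W')$ for the two solutions. Both are feasible for (P$_k$). Also $g:=g^k\ne0$, since otherwise $\rho_{k+1}=0$. Choose an invertible $A$ and a positive diagonal $\Gamma$ with
$$W=AA^T,\qquad W'=A\Gamma^2A^T.$$
Let $\gamma$ be the smallest diagonal entry of $\Gamma$. Put
$$\bar x=\frac{x+x'}2,\qquad v=\frac{x-x'}2,\qquad\omega=\frac{\ln\det W+\ln\det W'}2.$$

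*Case $\gamma\le1/2$.* Take $\bar W=A\big(\frac{I+\Gamma}2\big)^2A^T$. The pair $(\bar x,\bar W)$ is feasible for (P$_k$) by the triangle inequality, and $\bar W\preceq(W+W')/2$. Moreover,
$$\ln\det\bar W=\omega+\sum_j\ln\frac{(1+\Gamma_{jj})^2}{4\Gamma_{jj}}\ge\omega+\ln\frac98.$$

*Case $\gamma>1/2$.* Take $\bar W=B+vv^T$, where $B=A\Gamma A^T\preceq(W+W')/2$. By the Cauchy–Schwarz inequality, $\|w\|_B^2\le\|w\|_W\|w\|_{W'}$ for all $w$. Hence, for $i<k$,
$$\|g^i\|_{\bar W}^2\le\ell_i(x)\ell_i(x')+\langle g^i,v\rangle^2=\ell_i(\bar x)^2,$$
so $(\bar x,\bar W)$ is feasible for (P$_k$). The new constraint gives $2\langle g,v\rangle=\ell_k(x')\ge\|g\|_{W'}$. Therefore
$$v^TB^{-1}v\ge\frac{\langle g,v\rangle^2}{\|g\|_B^2}\ge\frac{\|g\|_{W'}}{4\|g\|_W}\ge\frac\gamma4\ge\frac18,$$
and $\ln\det\bar W=\omega+\ln(1+v^TB^{-1}v)\ge\omega+\ln(9/8)$.

We have $\|\bar x-c\|^2+\|v\|^2=\frac12(\|x-c\|^2+\|x'-c\|^2)$. So, in both cases, the first term of (2.7) at $(\bar x,\bar W)$ is at most the mean of its values at the two solutions. Thus
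$$V_k\le\tfrac12(V_k+V_{k+1})-\ln\tfrac98.$$
Since $2\ln(9/8)>1/5$, the proof is complete. $\square$

**Theorem 2.2.** *Put $\Lambda:=\ln\big(2+\|g^0\|/(\mu\varepsilon)\big)$ and*

$$\mathcal N:=(1+\kappa^2+d)\Lambda+d\ln\Big(1+\frac G{\mu\varepsilon}\Big)+\frac{M^2}{\mu^2\varepsilon^2}.$$

*(i) Under (H), Algorithm 2.2 returns a point within $\varepsilon$ of $x^*$ after computing at most $3000\,\mathcal N$ subgradients.*

*(ii) Suppose that all computed subgradients have norm at most $G'$, and that (H) holds only for $\|x-x^*\|\le r$, where $r>0$. Then the same conclusion holds with the bound $3000\,\mathcal N+N_0$, where $N_0$ may depend on the problem and on $n$, but not on $\varepsilon$.*

*Proof.* (i) The accuracy follows from Proposition 2.2(i). To count the iterations, we bound $V_k$ from above and limit its decrease between stages. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

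Consider an iteration $k$ at which Step 3 is performed. Then $\rho:=\rho_k>\varepsilon$ and $R/2<\rho\le R$. For $i<k$, put $\delta_i=\|x^i-z^k\|$ and write $g^i=a^i+b^i$ as in (H). By the definition of $\rho$,

$$\ell_i(z^k)\ge\mu(\delta_i^2+\rho^2). \tag{2.8}$$

Consequently,
$$\|b^i\|\le L(\delta_i+\rho)+M\le\Big(\frac{2L}\rho+\frac M{\rho^2}\Big)(\delta_i^2+\rho^2)\le\frac{4K}R\,\ell_i(z^k),$$
that is,

$$s\|b^i\|\le\tfrac12\ell_i(z^k),\qquad i<k. \tag{2.9}$$

*An upper bound for $V_k$.* Let $\eta=\min\{s,\mu\rho^2/(2G)\}$ and $W=\eta^2(I-\Pi)+s^2\Pi$. By (2.8) and (2.9),
$$\|g^i\|_W\le\eta G+s\|b^i\|\le\ell_i(z^k),$$
so $(z^k,W)$ is feasible. We have $\|z^k-c\|\le R$, $s\le\rho/4$, and $\varphi(t)\le\ln(1/t)$ for $t\le1$. Hence

$$V_k\le64K^2+2d\ln\frac s\eta\le64K^2+2d\ln\Big(1+\frac G{\mu\varepsilon}\Big). \tag{2.10}$$

*A change of stage.* Suppose that iteration $k+1$ starts a stage with parameters $c'$ and $s'$, and has solution $(x',W')$. Note that $s'\le s$. Put
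$$\bar x=\tfrac12(x'+z^k),\qquad\bar W=\tfrac14W'+s^2\Pi.$$
By (2.9), for $i<k$,
$$\|g^i\|_{\bar W}\le\tfrac12\ell_i(x')+s\|b^i\|\le\ell_i(\bar x).$$
So $(\bar x,\bar W)$ is feasible for (P$_k$). It remains feasible when all eigenvalues of $\bar W$ above $s^2$ are lowered to $s^2$, and these then contribute nothing to the objective.

Since $\bar W\succeq s^2\Pi$, at most $d$ eigenvalues of $\bar W$ are below $s^2$. For each of them, $\lambda_j(\bar W)\ge\lambda_j(W')/4$. Using $\ln(1/t)\le1+\varphi(t)$, we get
$$\varphi\Big(\frac{\lambda_j(\bar W)}{s^2}\Big)\le\ln\frac{4s^2}{\lambda_j(W')}\le3+2\ln\frac s{s'}+\varphi\Big(\frac{\lambda_j(W')}{s'^2}\Big).$$

By Proposition 2.2(i), both $c'$ and $z^k$ are within $R$ of $c$. Thus $\|\bar x-c\|\le\frac12\|x'-c'\|+R$, and
$$\frac{\|\bar x-c\|^2}{s^2}\le\frac{\|x'-c'\|^2}{s'^2}+128K^2.$$
Adding these estimates gives

$$V_k\le V_{k+1}+128K^2+3d+2d\ln\frac s{s'}. \tag{2.11}$$

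*Counting.* Suppose that Step 3 is performed at iterations $1,\dots,N$, and that these meet $T$ stages with parameters $R_t,K_t,s_t$. Proposition 2.2(ii), (2.10), (2.11) and $V_1\ge0$ yield

$$\frac{N-T}5\le128\sum_{t=1}^TK_t^2+3dT+2d\ln\frac{s_1}{s_T}+2d\ln\Big(1+\frac G{\mu\varepsilon}\Big).$$

We have $R_1\le\|g^0\|/(2\mu)$ and $R_t>2^{T-t}\varepsilon$. Also $s/R^2$ is a nonincreasing function of $R$. Therefore

$$T\le\tfrac32\Lambda,\qquad\ln\frac{s_1}{s_T}\le2\Lambda,\qquad\sum_{t=1}^TK_t^2\le3(1+\kappa^2)T+\frac{4M^2}{\mu^2\varepsilon^2}.$$

Substitution gives $N+1\le3000\,\mathcal N$.

(ii) Choose $r_0>0$ with $r_0\le r/2$ and $r_0G'\le\mu r^2$. The tolerance affects only the stopping test. Apply (i) with $E=\mathbb R^n$, $G=G'$ and tolerance $r_0/2$. It shows that the stages with $R>r_0$ contain a number of iterations bounded independently of $\varepsilon$.

In a stage with $R\le r_0$, take $a^i=0$ and $b^i=g^i$ whenever $\|x^i-x^*\|>r$. Then $\delta_i\ge r/2$, and (2.8) gives
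$$s\|b^i\|\le r_0G'/8\le\mu r^2/8\le\tfrac12\ell_i(z^k).$$
Thus (2.9) holds for all $i<k$, and the count in (i) applies to these stages. $\square$

**Remark 2.2.** In part (i), $L$ and $M$ need not be known. For $\beta=1,2,4,\dots$, run the algorithm from the same $(x^0,g^0)$, with $\mu\sqrt{\beta/\Lambda}$ and $\mu\varepsilon\sqrt\beta$ in place of $L$ and $M$, for at most $9000\beta$ subgradients. The stopping test is valid for any parameters. Once $\beta\ge\mathcal N$, (H) holds with the guessed values, and the corresponding quantity $\mathcal N$ is at most $3\beta$, so the run succeeds. The total is $O(\mathcal N)$, simultaneously for every $(E,G,L,M)$ satisfying (H).

We next turn to the multivalued variational inequality

$$\text{find }x^*\in C,\ g^*\in F(x^*):\quad\langle g^*,y-x^*\rangle\ge0,\quad\forall y\in C, \tag{MVI}$$

where $F$ is $\mu$-strongly monotone with nonempty compact convex values. Let $\mathbb B$ be the closed unit ball.

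**Corollary 2.1.** *Let $x^*$ solve (MVI), and suppose that*

$$F(x)\subseteq F(x^*)+L\|x-x^*\|\,\mathbb B,\qquad\forall x\in C. \tag{2.12}$$

*Then Theorems 2.1(i) and 2.2(i) hold for arbitrary choices $g^k\in F(x^k)$, with $M=0$ and $d\le1+\dim F(x^*)$. If $F$ is bounded on $C$ and (2.12) holds only near $x^*$, then the local conclusions in part (ii) of both theorems hold.*

*Proof.* The bifunction $f(x,y)=\max_{g\in F(x)}\langle g,y-x\rangle$ is $\mu$-strongly monotone, $x^*$ solves (EP), and $F(x)\subseteq\partial_2f(x,x)$. Take $E=\operatorname{span}F(x^*)$ in (H). $\square$

## 3. OPTIMALITY OF THE BOUNDS

In this section $C=\mathbb R^n$, and we normalize $\mu=G=1$. A *deterministic method* knows $n$ and the constants in (H). It chooses each $x^k$ as an arbitrary function of the earlier answers $g^i\in\partial_2f(x^i,x^i)$, $i<k$. Its output after $N$ answers is $x^N$.

**Theorem 3.1.** *Fix a deterministic method and $N\ge1$. In each case below, there are a dimension $n$, a strongly monotone problem with $\|x^*\|\le1$, and valid answers, such that (H) holds for all subgradients at all points and the stated inequality holds.*

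*(i) For any $L\ge53$, with $d=0$ and $M=0$:* $\quad\|x^N-x^*\|\ge\frac12\,2^{-(53/L)^2N}$.

*(ii) For any $d\ge1$, with $L=1$ and $M=0$:* $\quad\|x^N-x^*\|\ge8^{-N/d}/(16d)$.

*(iii) For $d=0$ and $L=M=1$:* $\quad\|x^N-x^*\|\ge1/(32\sqrt N)$.

*Proof.* (i) Put
$$m=\lfloor(L/53)^2\rfloor,\qquad T=\lfloor N/(m+1)\rfloor+1,\qquad p=T(m+1)>N.$$
Split the coordinates of $\mathbb R^p$ into $T$ consecutive blocks of length $m+1$. Let $r_t=2^{-t}$ for $t=1,\dots,T$. Let $c^t$ be supported on block $t$, with its first $m$ entries equal to $r_t/\sqrt m$ and its last entry equal to $r_t$. Put $c=\sum_tc^t$. Then $\|c^t\|^2=2r_t^2$ and $\|c\|\le1$.

For $y\in\mathbb R^p$, define

$$\theta_t(y)=\frac{r_t}{\sqrt m}\Big(\max_{j\le t(m+1)}\frac{y_j}{c_j}-\frac{\langle c^t,y\rangle}{2r_t^2}\Big).$$

This function is convex. It is nonnegative, because the subtracted term is a weighted mean of some of the ratios $y_j/c_j$. Let $j_t$ be the smallest maximizing index, and let $e_j$ be the coordinate vectors. Put

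$$w_t=\frac{r_t}{\sqrt m}\Big(\frac{e_{j_t}}{c_{j_t}}-\frac{c^t}{2r_t^2}\Big)\in\partial\theta_t(y),\qquad u_t=y_{t(m+1)},\qquad\beta_t=P_{[0,r_t]}\big(u_t+\theta_t(y)\big),$$

and

$$F_t(y)=2\sqrt m\,\big((u_t-\beta_t)e_{t(m+1)}+\beta_tw_t\big),\qquad F(y)=y+\sum_{t=1}^TF_t(y).$$

*Monotonicity.* Let $\Delta$ denote the difference of the values at two points $y$ and $y'$. Since $\beta_t\ge0$, the subgradient inequality gives $\langle\Delta(\beta_tw_t),\Delta y\rangle\ge\Delta\beta_t\,\Delta\theta_t$. Firm nonexpansiveness of the projection gives $\Delta\beta_t(\Delta u_t+\Delta\theta_t)\ge(\Delta\beta_t)^2$. Hence
$$\frac{\langle\Delta F_t,\Delta y\rangle}{2\sqrt m}\ge(\Delta u_t-\Delta\beta_t)\Delta u_t+\Delta\beta_t\,\Delta\theta_t\ge(\Delta u_t-\Delta\beta_t)^2\ge0.$$
So $F$ is strongly monotone with modulus $1$.

*Growth.* Block $\tau$ of $w_t$ has norm at most $2\cdot2^{\tau-t}$ for $\tau\le t$, and vanishes for $\tau>t$. By Young's convolution inequality, the matrix with rows $w_t$ has operator norm at most $4$. Since $\theta_t(y)=\langle w_t,y\rangle$, the vectors $u=(u_t)$ and $\beta=(\beta_t)$ satisfy
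$$\|\beta\|\le5\|y\|,\qquad\|u-\beta\|\le6\|y\|,\qquad\Big\|\sum_t\beta_tw_t\Big\|\le20\|y\|.$$
Thus $\|F(y)\|\le(1+52\sqrt m)\|y\|\le L\|y\|$.

*Each answer reveals at most one new coordinate.* We claim that

$$y_j=c_j\ \ \forall j>k\quad\Longrightarrow\quad F(y)_j=0\ \ \forall j>k+1. \tag{3.1}$$

If $t(m+1)\le k$, then $F_t(y)$ is supported on the first $k$ coordinates. Otherwise $u_t=r_t$, so $\beta_t=r_t$ and
$$F_t(y)=2r_t^2e_{j_t}/c_{j_t}-c^t.$$
Here $j_t\le k+1$, because all ratios with index above $k$ are equal. For $j>k+1$ we obtain $F(y)_j=c_j-c_j=0$, as claimed.

*The problem.* Let $n=p+N+1$. For a matrix $U\in\mathbb R^{n\times p}$ with orthonormal columns $U_j$, put
$$\widetilde F(x)=(I-UU^T)x+UF(c+U^Tx),\qquad f(x,x')=\langle\widetilde F(x),x'-x\rangle.$$
This problem has modulus $1$ and solution $x^*=-Uc$, and $\|\widetilde F(x)\|\le L\|x-x^*\|$.

When the method produces $x^k$, $0\le k\le N$, choose $U_{k+1}$ orthogonal to $x^0,\dots,x^k$ and to the earlier columns. At the end, choose the remaining columns orthogonal to $x^0,\dots,x^N$. Then $U_j\perp x^k$ for $j>k$. By (3.1), $\widetilde F(x^k)$ is determined by $U_1,\dots,U_{k+1}$, so the answers can be given as the queries arrive. Since $p>N$,
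$$\|x^N-x^*\|\ge|\langle U_p,x^N-x^*\rangle|=2^{-T}.$$
As $m+1\ge(L/53)^2$, this proves (i).

(ii) and (iii). We use a strongly monotone version of the nested construction in [16]. Fix $n$ and put
$$T=\lfloor N/n\rfloor+1,\qquad r_t=\frac{8^{-t}}{16n},\qquad G_t=8nr_t.$$
Given sign vectors $\xi^0,\dots,\xi^{T-1}\in\{-1,1\}^n$, let $c^0=0$ and $c^{t+1}=c^t+r_t\xi^t$. Define convex functions by $\psi_T=0$ and

$$\psi_t(x)=\max\Big\{G_t\|x-c^{t+1}\|_\infty,\ \ \tfrac12G_tr_t+\psi_{t+1}(x)-r_t\langle\xi^t,x-c^{t+1}\rangle\Big\}.$$

By backward induction, $\psi_t$ is $G_t$-Lipschitz for $\|\cdot\|_\infty$ and $0\le\psi_t(c^t)\le G_tr_t$. Indeed, assume this for $t+1$. The second entry is then $G_t/4$-Lipschitz, and its value at $c^{t+1}$ lies between $\frac12G_tr_t$ and $\frac{33}{64}G_tr_t$. Consequently:

- the first entry is the larger one when $\|x-c^{t+1}\|_\infty\ge r_t$, in particular at $x=c^t$, which completes the induction;
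- the second entry is the larger one when $\|x-c^{t+1}\|_\infty<r_t/3$.

Since $\|c^T-c^{t+1}\|_\infty\le r_t/7$ for every $t<T$, the function $\psi_0$ is affine near $c^T$, with gradient $-c^T$. So
$$f(x,y)=\langle x,y-x\rangle+\psi_0(y)-\psi_0(x)$$
has modulus $1$ and solution $x^*=c^T$.

All subgradients of $\psi_0$, including $-x^*$, have norm at most $G_0=1/2$. Every element of $\partial_2f(x,x)=x+\partial\psi_0(x)$ is therefore within distance $1$ of $x-x^*$. Thus (H) holds both with $(d,L,M)=(n,1,0)$ and with $(d,L,M)=(0,1,1)$.

We fix one sign at each query. For the query $x=x^k$, let $t=\lfloor k/n\rfloor$. Among the coordinates of $\xi^t$ that are still free, choose $i$ maximizing $|x_i-c_i^t|$. Fix $\xi_i^t$ so that
$$|x_i-c_i^{t+1}|=|x_i-c_i^t|+r_t.$$
Whatever the remaining signs are, $\|x-c^{t+1}\|_\infty$ is at least $r_t$ and is attained at a coordinate whose sign is fixed. Hence $\psi_t(x)$ and one subgradient of $\psi_t$ at $x$ do not depend on the free signs. By the recursion, the same holds for $\psi_0$. This gives an answer that is valid for every completion of the signs.

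After $N$ answers, $nT-N\ge1$ signs of $\xi^{T-1}$ are free. Fixing each of them by the same formula with $x=x^N$, we obtain
$$\|x^N-x^*\|\ge\sqrt{nT-N}\;r_{T-1}.$$
Take $n=d$ for (ii) and $n=2N$ for (iii). $\square$

**Corollary 3.1.** *Fix $L\ge1$ and $d\ge1$. Consider the problems of this section, in all dimensions, that have $\|x^*\|\le1$ and satisfy (H) with $M=0$ and $\dim E\le d$. For all sufficiently small $\varepsilon$, the least worst-case number of subgradients with which a deterministic method locates $x^*$ within $\varepsilon$ lies between two positive absolute multiples of $(L^2+d)\ln(1/\varepsilon)$.*

*Proof.* For the upper bound, apply Theorem 2.2(i) with $x^0=0$, so that $\|g^0\|\le1+L$. For the lower bound, use Theorem 3.1(ii) if $L^2\le53^2d$, and Theorem 3.1(i) otherwise. $\square$

## 4. AN APPLICATION TO A WALRAS EQUILIBRIUM MODEL

In the model of [1, Section 3], the prices of $n$ goods range over a compact box $\Omega$. The supply $S(p)$ is the set of maximizers of $p^Tx$ over $X=\{x\ge0:Ax\le b\}$, which we assume nonempty and bounded. Each proximal step requires solving (MVI) on $\Omega$ with

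$$F(p)=S(p)+\frac1\lambda(p-\bar p),$$

where $\lambda>0$ and $\bar p$ are given. One evaluation of $F$ costs one linear program, and the modulus $\mu=1/\lambda$ is known. The solution $p^*$ exists, because $F$ is the subdifferential of a finite strongly convex function.

**Corollary 4.1.** *Let $m=\dim S(p^*)$.*

*(i) If $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$, then Algorithm 2.1 satisfies (1.1) for every $0<\sigma<1/(8m+16)$.*

*(ii) For $\varepsilon\in(0,1)$, Algorithm 2.2 with $L=\mu$ and $M=0$ locates $p^*$ within $\varepsilon$ after at most $c_0(m+1)\ln(1/\varepsilon)+N_0$ evaluations of the supply. Here $c_0$ is an absolute constant, and $N_0$ depends on the problem but not on $\varepsilon$.*

*Proof.* A vertex of $X$ that is not optimal for $p^*$ is not optimal for nearby prices. There are finitely many vertices, so $S(p)\subseteq S(p^*)$ near $p^*$. Hence (2.12) holds near $p^*$ with $L=\mu$. Since $F$ is bounded on $\Omega$, Corollary 2.1 applies with $\kappa=1$, $d\le m+1$ and $D\le2m+4$. $\square$

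The asymptotic rates are thus governed by the dimension of the set of optimal production plans at $p^*$, rather than by the number of goods. We have not carried out numerical experiments.
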